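# Entropy Production and the Learnability of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms learn a hidden Markov model (HMM) efficiently when a past-future covariance operator is well conditioned. Without such a condition, the problem contains noisy parity. We show that a physical quantity, the entropy production, locates a boundary between easy and hard models. Consider any stationary HMM with $N$ states and $M$ symbols in which each state produces entropy at most $\sigma$ per step. From independent windows of observations, we learn the law of $t$ consecutive symbols to total variation error $\epsilon+15t^{3/2}\sqrt{N\sigma}$, in time polynomial in $N,M,t$ and $1/\epsilon$. Nothing is assumed about rank, singular values or mixing. Conversely, for every $\gamma>0$ we construct HMMs with emissions on transitions, polynomial alphabets and $\sigma\le N^{-1+\gamma}$ that no polynomial statistical-query algorithm using windows of length at most $N$ can learn or predict. For this class of models and algorithms, the critical exponent of the entropy production is therefore exactly $-1$.

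## 1. Introduction

A hidden Markov model explains a time series through a latent Markov state. In many applications the state matters less than the predictions it supports. The basic learning problem is then to recover the predictive distribution from unlabeled observations, efficiently and without getting trapped in local optima.

Hsu et al. (2009) solved this problem under a rank condition, and Song et al. (2010) carried the solution over to reproducing kernel Hilbert spaces. Both methods need fixed features of the past and the future whose covariance exposes the whole hidden state. Song et al. observe that single observations are often too weak for this, and use long windows instead. They also ask for an error bound that does not grow with the length of the history.

Some condition on the model is unavoidable. HMMs can encode noisy parity (Mossel & Roch, 2006), and even one-step prediction is hard under standard conjectures (Sharan et al., 2018; Han et al., 2024). The general-purpose method of Sharan et al. tabulates windows and takes time $M^{O(\log N/\epsilon^2)}$ for total variation error $\epsilon$. Conditional queries remove the obstacle (Kakade et al., 2023; Liu & Moitra, 2025), but a passive observer cannot make them.

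The standard hard instances execute a program in one direction, so they are as irreversible as a Markov chain can be. Many physical systems are instead close to detailed balance, a structure that has been used in estimating observable operator models (Wu et al., 2015). This paper asks how much irreversibility computational hardness requires.

We give two results. Theorem 1 is a polynomial-time algorithm for all stationary finite HMMs, whose error is controlled by $N$ times the entropy production. It yields a prediction bound that is uniform in the length of the history. Theorem 3 shows, for statistical-query algorithms and models that emit on transitions, that $N$ cannot be replaced by any smaller power of $N$. The exponent does not come from treating the data as if they were reversible, since that only tolerates entropy production below the inverse of the sample size.

The algorithm learns its past and future features instead of fixing them. It grows a covariance table in the manner of Angluin (1987) and Beimel et al. (2000), and localizes errors by a hybrid argument as in Rivest & Schapire (1993). To keep coefficients bounded, it solves for a whole coefficient sequence at once, an idea used with query access by Golowich et al. (2025). The analysis uses an approximate form of reflection positivity (Fröhlich et al., 1978). Its main point is that everything the table misses has small Hilbert–Schmidt norm, however many features the table contains.

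## 2. Preliminaries

We write $x_{1:s}$ for a word over $\{1,\dots,M\}$, $\bar u$ for the reversal of a word $u$, and $P(u)=\mathbb P(X_{1:|u|}=u)$. Vector norms are Euclidean, and TV denotes total variation distance.

### 2.1. Two types of HMMs

A *transition-emitting* HMM is a stationary sequence $(Z_s,X_s)$, with $Z_s\in\{1,\dots,N\}$, such that
$$\mathbb P(X_{s+1}=x,\ Z_{s+1}=h'\mid Z_s=h,\ \text{all earlier variables})=A_x(h,h').$$
The $A_x$ are observable operators in the sense of Jaeger (2000). We discard states of probability zero, so the stationary law $\pi$ is positive.

A *state-emitting* HMM consists of a stationary chain $H_s$ with transition matrix $T$ and emissions $X_s\sim O(\cdot|H_s)$. It satisfies the same equation with $Z_s=H_{s+1}$ and $A_x(h,h')=O(x|h)T(h,h')$.

### 2.2. Entropy production

For the two types, respectively, the entropy production at state $h$ is
$$\sigma(h)=\sum_{x,h'}A_x(h,h')\log\frac{\pi(h)A_x(h,h')}{\pi(h')A_x(h',h)},\qquad
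\sigma(h)=\sum_{h'}T(h,h')\log\frac{\pi(h)T(h,h')}{\pi(h')T(h',h)}.$$
This is the KL divergence between a forward step and a time-reversed step from $h$. For a state-emitting model it does not depend on the emissions. The average $\bar\sigma=\sum_h\pi(h)\sigma(h)$ is the usual entropy production rate (Schnakenberg, 1976), which vanishes exactly under detailed balance. Put
$$\sigma_{\max}=\max_h\sigma(h),\qquad D=\min\{N\sigma_{\max},\ \bar\sigma/\pi_{\min}\}.$$

### 2.3. Access to data

The learner receives independent copies of a window $X_{1:n}$. A *statistical query* of tolerance $\tau$ (Kearns, 1998) returns $\mathbb E\,\Phi(X_{1:n})$ to within $\tau$, for a chosen function with $|\Phi|\le1$. Running time counts real arithmetic operations, square roots, comparisons and random draws.

## 3. Learning HMMs Near Equilibrium

Fix a horizon $t$ and an accuracy $\epsilon\in(0,1)$, and let $n=2t+1$. The parameters are
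$$L=K_1(NMt/\epsilon)^2,\quad \zeta=L^{-4},\quad B=L^{K_0},\quad \eta=B^{-8},\quad\lambda=B^{-10},\quad\tau=B^{-11}.$$
Here $K_0$ is a large absolute constant, and $K_1$ is large in terms of $K_0$.

### 3.1. Tests and covariance matrices

A *test* is a randomized program with output in $[-1,1]$, which we identify with its mean function. At cut $s$, a past test reads $x_{1:s}$ and a future test reads $x_{s+1:n}$. Their pairing is
$$\langle f,g\rangle=\mathbb E[f(X_{1:s})\,g(X_{s+1:n})].$$
Past and future are independent given $Z_s$, so this bilinear form has rank at most $N$. We write $f\otimes x$ for the past function $f(x_{1:s})\mathbb I[x_{s+1}=x]$, and define $x\otimes g$ similarly.

For each $s\le t$ we keep a list $F_s$ of past tests and a list $G_s$ of future tests. Initially each holds only the constant $1$, and $F_0$ never changes. The analogues of the operators $\mathcal C_{2,1}$ and $\mathcal C_{3,x,1}$ of Song et al. are
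$$C_s=(\langle f,g\rangle)_{g\in G_s,\,f\in F_s},\qquad C_{s,x}=(\langle f\otimes x,g\rangle)_{g\in G_s,\,f\in F_{s-1}}.$$
Hats denote estimates with entrywise error at most $\tau$.

A pair of tests $(f,g)$ at cut $s$ is a *witness* if
$$|\langle f,g\rangle|\ge3\lambda\quad\text{and}\quad\min\{\|\langle f,G_s\rangle\|,\ \|\langle F_s,g\rangle\|\}\le\lambda .$$
A witness exhibits a correlation that the current lists miss.

### 3.2. Filtering by ridge regression

We define a law $Q$ on words, and a coefficient vector $c(w)$ for each word, by induction on length. Start with $c(\emptyset)=Q(\emptyset)=\tilde Q(\emptyset)=1$. For $|u|=s-1$, let $m(ux)$ be the entry of $\hat C_{s,x}c(u)$ that belongs to the constant test. Set
$$Q(x|u)=\zeta+(1-M\zeta)\frac{m(ux)_+}{\sum_y m(uy)_+},\qquad \tilde Q(ux)=Q(u)\,m(ux).\tag{1}$$
The fraction is read as $1/M$ if its denominator is zero.

For $w=x_{1:s}$, put $q_j=Q(x_j|x_{1:j-1})$ and $c_0=1$, and solve
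$$V(w)^2=\min_{c_1,\dots,c_s}\ \sum_{j=1}^s\Big(\big\|\hat C_jc_j-\hat C_{j,x_j}c_{j-1}/q_j\big\|^2+\lambda^2\|c_j\|^2\Big).\tag{2}$$
Denote the minimizer by $(c_j^w)$ and let $c(w)=c_s^w$. The past function $f_w=c(w)\cdot F_s$ stands in for conditioning on $w$.

### 3.3. Auditing the filter

For $w=ux$ of length $s$, define the one-step residuals
$$r_w=f_w-\frac{f_u\otimes x}{Q(x|u)},\qquad \rho(w)=\hat C_sc(w)-\frac{\hat C_{s,x}c(u)}{Q(x|u)}.$$
Call a word *good* if each nonempty prefix $v$ satisfies $V(v)\le B\lambda$ and $\|\rho(v)\|\le\eta$. Let $\mathcal W_s$ be the set of good words of length $s$. For $w\in\mathcal W_s$ we have $\|c(w)\|\le B$. Moreover, $r_w/(2B^2)$ is a test whose pairing with $G_s$ has norm at most $\lambda$.

To *audit* a function $\Phi(x_{1:n})\in[-1,1]$, do the following for each $1\le j\le t$. Draw $\lceil\lambda^{-1}\log(B/\delta)\rceil$ words $w$ of length $j$ from $Q$, where $\delta$ is the allowed failure probability. For each good one, estimate $\langle r_w/(2B^2),\Phi(w,\cdot)\rangle$. An estimate of absolute value at least $4\lambda$ yields a witness.

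### 3.4. Mirror tests

The *mirror* of a past function $f$ at cut $s$ is the future function
$$f^*(x_{s+1:n})=f(x_{2s+o},\dots,x_{s+1+o}),$$
where $o=0$ for transition-emitting models and $o=1$ for state-emitting models.

Let $E_s$ be the set of words $u$ of length $s$ with both $u$ and $\bar u$ good. Let $E_s'$ consist of those $u\in E_s$ for which
$$\tilde Q(u)+\tilde Q(\bar u)>3Q(u).$$
Let $\mathcal S_s$ be the set of words of length $s$ whose prefix of length $j$ lies in $E_j\setminus E_j'$ for every $j\le s$. For $s<t$, a symbol $x$, and $\theta\in\{1,\frac12,\frac14,\dots\}$ with $\theta\ge\zeta$, define the *cell*
$$S(s,x,\theta)=\{u:\ ux\in\mathcal S_{s+1},\ \theta/2<Q(x|u)\le\theta\}.$$
The *basic tests* $\mathcal B_s$ are the coordinates of:

- $c\,1_S/B$, where $S$ is $\mathcal S_s$ or a cell $S(s,x,\theta)$;
- $(c\,1_S/B)\otimes x$, where $S=S(s-1,x,\theta)$.

All basic tests vanish outside $\mathcal S_s$. For each $s\le t$, the *audit list* contains:

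- the indicators of $\mathcal W_s$, $E_s$, $E'_s$ and $\overline{E_s'}$;
- the indicators of the two sets $\{ux:u\in\mathcal W_{s-1},\ \pm\tilde Q(ux)>0\}$;
- for all $\phi,\phi'\in\mathcal B_s$, the functions $\phi$, $\ \phi^*$, $\ \phi'\phi^*$, $\ (\phi\phi')(x_{1:s})$ and $(\phi\phi')(\overline{x_{1:s}})$.

The list has polynomial size, and its members are computable from the estimated matrices alone.

### 3.5. The learning algorithm

> **Algorithm 1**
>
> **In:** $N,M,t,\epsilon,\delta$, the type of model, and windows of length $2t+1$.
> **Out:** a law $Q$ on words of length $t$.
>
> 1. Initialize every $F_s$ and $G_s$ with the constant test.
> 2. Estimate all $C_s$ and $C_{s,x}$. Define $Q$ by (1) and (2).
> 3. Run the two families of witness searches in the proof of Lemma 7.
> 4. Audit every function in the audit list.
> 5. If a witness was found, append one witness to the lists at its cut and return to step 2. Otherwise output $Q$.
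>
> Every expectation is estimated to within $\tau$ from fresh windows. Stop in any case after $tL$ rounds.

### 3.6. Sample complexity

**Theorem 1.** *For every stationary HMM of either type, with $N$ states and $M$ symbols, Algorithm 1 uses $\mathrm{poly}(N,M,t,1/\epsilon,\log(1/\delta))$ independent windows and operations. With probability at least $1-\delta$, its output satisfies*
$$\mathrm{TV}\big(\mathrm{Law}(X_{1:t}),\,Q\big)\le\epsilon+15\,t^{3/2}\sqrt D .$$
*The conditional probabilities of $Q$ are computable in polynomial time. The windows can be replaced by polynomially many statistical queries of inverse polynomial tolerance.*

The proof is in Appendix A. The algorithm does not need to know $D$, and the second term does not depend on the alphabet. Under detailed balance that term is zero. The degree of the polynomial is large, and we have not optimized it.

### 3.7. Predicting future observations

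Given a history of any length $k$, let $\hat P(\cdot|x_{1:k})=Q(\cdot|u)$, where $u$ consists of the last $\min(k,t-1)$ symbols.

**Corollary 2.** *On the event of Theorem 1, for every $k\ge0$ and a fresh history $X_{1:k}$,*
$$\mathbb E\,\mathrm{TV}\big(P(\cdot|X_{1:k}),\hat P(\cdot|X_{1:k})\big)\le\sqrt{\frac{\log N}{2t}}+2\epsilon+30\,t^{3/2}\sqrt D .$$
*For any feature map with $\|\varphi(x)\|\le1$, the expected error of the predictive embedding $\mu_{X_{k+1}|X_{1:k}}$ is at most twice this bound.*

*Proof.* We use the window argument of Sharan et al. (2018). The conditional entropies $h_j=H(X_{j+1}|X_{1:j})$ decrease to a limit $h_\infty$, and
$$\sum_{j<t}(h_j-h_\infty)=I(X_{1:t};X_{\le0})\le\log N.$$
Truncating the history therefore costs at most $h_{t-1}-h_\infty\le(\log N)/t$ in expected KL divergence. Pinsker's inequality gives the first term. Replacing $P(\cdot|u)$ by $Q(\cdot|u)$ costs, on average, at most twice the distance in Theorem 1. ∎

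## 4. Hardness Results

**Theorem 3.** *For every $\gamma\in(0,1)$ there are $c>0$ and infinitely many $N$ with the following property. There are $t\le2\log_2N$ and a family of transition-emitting HMMs with $N$ states, uniform $\pi$, at most $2N^6$ symbols, and*
$$\sigma_{\max}\le N^{-1+\gamma}.$$
*Let $q=N^{c\log N/\log\log N}$. For any algorithm making at most $q$ statistical queries of tolerance $1/q$ about $X_{1:N}$, there are valid answers such that, on average over the family:*

1. *its estimate of the law of $X_{1:t}$ has TV error $1-o(1)$;*
2. *its estimate of $P(\cdot|X_{1:t})$ has expected TV error at least $\frac12-o(1)$.*

The construction starts from a reversible model that holds a vector $b$ and emits random parities of it. A short linear dependence among these parities occurs with probability about $1/N$. We add auxiliary states, joined by almost reversible transitions, that cancel every short dependence exactly. Each output bit is then masked by a secret key bit, as in planted constraint satisfaction (Feldman et al., 2018; Sharan et al., 2018). Appendix B has the details.

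**Corollary 4.** *Fix $\alpha>0$. Consider stationary transition-emitting HMMs with $N$ states, at most $2N^6$ symbols and $\sigma_{\max}\le N^{-\alpha}$, accessed by statistical queries on windows of length at most $N$.*

- *If $\alpha>1$, a polynomial-time algorithm with inverse polynomial tolerance attains expected prediction error $N^{-\Omega(1)}$ at every history length.*
- *If $\alpha<1$, polynomially many queries of inverse polynomial tolerance cannot guarantee any fixed prediction error below $\frac12$.*

*Proof.* For $\alpha>1$, apply Corollary 2 with $t=\lceil N^{\min(\alpha-1,1)/4}\rceil$ and $\epsilon=1/N$. For $\alpha<1$, apply Theorem 3 with $\gamma=1-\alpha$. ∎

Among models with uniform $\pi$, the same statement holds with $\bar\sigma$ in place of $\sigma_{\max}$.

## 5. Conclusion

For stationary finite HMMs, a bound on entropy production can replace the conditioning assumptions of spectral learning. The features that expose the hidden dynamics can then be found from data by linear algebra. The scale $1/N$ at which this guarantee ends is also where hard transition-emitting instances begin.

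Three limits remain. Continuous observations must first be quantized; this does not increase $D$, but the guarantee then concerns the quantized process. The lower bound is unconditional but covers only statistical queries. Finally, Theorem 1 holds for state-emitting models, but we have not shown that its exponent is optimal for them.

## References

Angluin, D. (1987). Learning regular sets from queries and counterexamples. *Information and Computation*, 75.

Beimel, A., Bergadano, F., Bshouty, N., Kushilevitz, E., & Varricchio, S. (2000). Learning functions represented as multiplicity automata. *JACM*, 47.

Feldman, V., Perkins, W., & Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM J. Computing*, 47.

Fröhlich, J., Israel, R., Lieb, E., & Simon, B. (1978). Phase transitions and reflection positivity I. *Comm. Math. Phys.*, 62.

Golowich, N., Liu, A., & Shetty, A. (2025). Provably learning from modern language models via low logit rank. arXiv preprint.

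Han, Y., Jiang, T., & Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. In *COLT*.

Hsu, D., Kakade, S., & Zhang, T. (2009). A spectral algorithm for learning hidden Markov models. In *COLT*.

Jaeger, H. (2000). Observable operator models for discrete stochastic time series. *Neural Computation*, 12.

Kakade, S., Krishnamurthy, A., Mahajan, G., & Zhang, C. (2023). Learning hidden Markov models using conditional samples. In *COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *JACM*, 45.

Liu, A., & Moitra, A. (2025). Model stealing for any low-rank language model. In *STOC*.

Mossel, E., & Roch, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.*, 16.

Rivest, R., & Schapire, R. (1993). Inference of finite automata using homing sequences. *Information and Computation*, 103.

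Schnakenberg, J. (1976). Network theory of microscopic and macroscopic behavior of master equation systems. *Rev. Mod. Phys.*, 48.

Sharan, V., Kakade, S., Liang, P., & Valiant, G. (2018). Prediction with a short memory. In *STOC*.

Song, L., Boots, B., Siddiqi, S., Gordon, G., & Smola, A. (2010). Hilbert space embeddings of hidden Markov models. In *ICML*.

Wu, H., Prinz, J.-H., & Noé, F. (2015). Projected metastable Markov processes and their estimation with observable operator models. *J. Chem. Phys.*, 143.

## Appendix A. Proof of Theorem 1

We write $a\lesssim b$ if $a\le L^cb$ for an absolute constant $c$ that does not depend on $K_0$ or $K_1$. For large $K_0$, each quantity below that is $\lesssim B^{-1/8}$ is at most $L^{-10}$.

We work on the event that all estimates are accurate to within $\tau$. By Hoeffding's inequality, polynomially many windows make its probability at least $1-\delta/2$.

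### A.1. There are few witnesses

**Lemma 5.** *Every list has fewer than $L$ members at all times.*

*Proof.* We show that a witness at least doubles $\det(I+CC^\top)$, where $C=C_s/\lambda$. After transposing if necessary, the enlarged matrix is
$$\begin{pmatrix}C&b\\a^\top&z\end{pmatrix},\qquad\|a\|\le1,\quad|z|\ge3 .$$
Adding a row or a column never decreases the determinant. Adding the column $b$ multiplies it by $1+b^\top y$, where $y=(I+CC^\top)^{-1}b$. We may therefore assume $b^\top y\le1$.

Put $d=C^\top y$. Then $b=Cd+y$ and $\|d\|^2+\|y\|^2\le1$. With $C'=(C\ \ b)$ and $v=(-d,1)$,
$$v^\top(I+C'^\top C')v\le2,\qquad |(a,z)\cdot v|\ge2.$$
By Cauchy–Schwarz, adding the last row multiplies the determinant by at least $3$.

Since $C_s$ has rank at most $N$, after $k$ witnesses at one cut we have $2^k\le(1+(k+1)^2/\lambda^2)^N$. This fails before $k+1$ reaches $L$, because $N\le\sqrt L$ and $K_1$ is large. ∎

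The algorithm thus reaches a round with no witness.

A linear combination of tests, with coefficients of total absolute value at most one, is evaluated by sampling a single term. Every test that we create performs a polynomial computation on stored matrices and calls at most one older test. Evaluation costs therefore add across rounds, and the running time is polynomial.

From now on we consider the last round.

### A.2. Most words are good

**Lemma 6.** *Let $G$ be a list of $k\lesssim1$ future tests at cut $j$, and let $\hat C$ estimate the matrix $\langle F_j,G\rangle$. Let $\psi$ be a randomized program that reads the past and always outputs a vector with $\|\psi\|\le b$ and $\|\hat C\psi\|\le\lambda$, where $1\le b\lesssim1$. Estimating $k$ pairings either finds a witness or certifies*
$$\big|\mathbb E\,[\psi(X_{1:j})\cdot G(X_{j+1:n})]\big|\lesssim\lambda .$$
*The same holds with past and future exchanged.*

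*Proof.* Take a Cholesky factorization $I+\hat C^\top\hat C/\lambda^2=R^\top R$. The columns $v_i$ of $R^{-1}$ satisfy $\|v_i\|\le1$ and $\|\hat Cv_i\|\le\lambda$. Also $\|R\psi\|\le2b$. Hence
$$f_i=(R\psi)_i/(2b),\qquad g_i=v_i\cdot G/(2\sqrt k)$$
are tests, and $\|\langle F_j,g_i\rangle\|\le\lambda$. The expectation in question equals $4b\sqrt k\sum_i\langle f_i,g_i\rangle$. If some estimated pairing has absolute value at least $4\lambda$, that pair is a witness. Otherwise all the pairings have absolute value at most $5\lambda$. ∎

**Lemma 7.** *If the searches below find no witness, then $1-Q(\mathcal W_s)\lesssim1/B$ for all $s\le t$.*

*Proof. First family: the cost is small.* Fix $s$. For $w=x_{1:s}$, let $e_j$ be the $j$th residual vector at the minimizer of (2). The normal equations are
$$\hat C_j^\top e_j-\hat C_{j+1,x_{j+1}}^\top e_{j+1}/q_{j+1}=-\lambda^2c^w_j,$$
where terms with index $s+1$ are omitted. Multiplying by $c_j^w$ and summing over $j$ gives $V^2=-e_1\cdot\hat C_{1,x_1}/q_1$.

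Put $d_j(w)=e_j/V(w)$, with $0/0=0$. Then
$$\|d_j\|\le1,\qquad\big\|\hat C_j^\top d_j-\hat C_{j+1,x_{j+1}}^\top d_{j+1}/q_{j+1}\big\|\le\lambda,\qquad V=-d_1\cdot\hat C_{1,x_1}/q_1 .$$

For $1\le j\le s$, define a program $\psi_j$. Given a past $u$ of length $j$, it draws a word $W$ of length $s$ from $Q$, conditioned to begin with $u$. It outputs the coefficients of the future function
$$d_j(W)\cdot G_j-\frac{W_{j+1}\otimes\big(d_{j+1}(W)\cdot G_{j+1}\big)}{Q(W_{j+1}|u)}$$
in the list formed by $G_j$ and all $x\otimes G_{j+1}$. Apply Lemma 6 to each $\psi_j$, with $b=2/\zeta$.

Let $\bar d_j(u)=\mathbb E_Q[d_j(W)\mid W_{1:j}=u]$. On a window $x_{1:n}$, the mean of the displayed function is
$$\bar d_j(x_{1:j})\cdot G_j(x_{j+1:n})-\bar d_{j+1}(x_{1:j+1})\cdot G_{j+1}(x_{j+2:n}).$$
The sum over $j$ telescopes. Its expectation under $P$ is $\sum_x\bar d_1(x)\cdot C_{1,x}$, which differs from $-\mathbb E_QV$ by $\lesssim\tau$. Therefore
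$$\mathbb E_QV\lesssim\lambda.\tag{3}$$

*Second family: a new symbol changes the earlier solution little.* Fix $1\le s<t$, a symbol $x$, and $g\in G_{s+1}$. For $|w|=s$ and $0\le j\le s$, put
$$\Delta_j(w)=\pm\frac{\lambda}{2V(wx)}\big(c_j^{wx}-c_j^w\big).$$
The sign is common to all $j$, and is chosen to make the $g$-entry of $\hat C_{s+1,x}\Delta_s(w)$ nonnegative. Since $V(w)\le V(wx)$,
$$\Delta_0=0,\qquad\|\Delta_j\|\le1,\qquad\|\hat C_j\Delta_j-\hat C_{j,w_j}\Delta_{j-1}/q_j\|\le\lambda .$$

For $1\le j\le s$, define a program that reads the future $x_{j+1:n}$. It draws $U$ of length $j$ from $Q$ and sets $w=Ux_{j+1:s}$. It outputs $(x\otimes g)(x_{s+1:n})$ times the coefficients of the past function
$$\Delta_j(w)\cdot F_j-\frac{\big(\Delta_{j-1}(w)\cdot F_{j-1}\big)\otimes U_j}{Q(U_j|U_{1:j-1})}.$$
Apply Lemma 6 to these programs.

Let $\bar\Delta_j(v)=\sum_{|u|=j}Q(u)\Delta_j(uv)$. On a window, the mean of the displayed function is
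$$\bar\Delta_j(x_{j+1:s})\cdot F_j(x_{1:j})-\bar\Delta_{j-1}(x_{j:s})\cdot F_{j-1}(x_{1:j-1}).$$
This telescopes too, so the $g$-entry of $C_{s+1,x}\mathbb E_Q\Delta_s$ is $\lesssim\lambda$.

The choice of signs, followed by summation over $g$, gives
$$\mathbb E_{w\sim Q}\,\frac{\|\hat C_{s+1,x}(c_s^{wx}-c_s^w)\|}{V(wx)}\lesssim1 .$$
Now $\rho(wx)$ is the last residual in (2) for $wx$, plus $\hat C_{s+1,x}(c_s^{wx}-c_s^w)/Q(x|w)$. Hence
$$\mathbb E_Q\big[\|\rho\|/V\big]\lesssim1.\tag{4}$$
For words of length one, (4) is immediate.

By (3), (4) and Markov's inequality, all prefixes satisfy $V\le B\lambda$ and $\|\rho\|\le BV\le\eta$, except with probability $\lesssim1/B$. ∎

### A.3. Consequences of the audits

No audit found a witness. With probability at least $1-\delta/2$ over all rounds, this implies that the good words of each length with $|\langle r_w,\Phi(w,\cdot)\rangle|>10\eta$ have $Q$-mass at most $\lambda$. Every such pairing is $\lesssim B$. So for every audited $\Phi$ and every $j$,
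$$\sum_{w\in\mathcal W_j}Q(w)\,|\langle r_w,\Phi(w,\cdot)\rangle|\lesssim\eta.\tag{5}$$

Suppose also that $\Phi$ vanishes unless $x_{1:s}$ is good. The hybrids $\sum_{|u|=j}Q(u)\langle f_u,\Phi(u,\cdot)\rangle$ equal $\mathbb E\Phi$ at $j=0$. Their increments up to $j=s$ are bounded by (5). Thus
$$\Big|\mathbb E\Phi-\sum_{|u|=s}Q(u)\langle f_u,\Phi(u,\cdot)\rangle\Big|\lesssim\eta.\tag{6}$$
In particular, if an audited $\Phi$ depends only on $x_{1:s}$ and vanishes unless $x_{1:s-1}$ is good, then (6) at cut $s-1$ gives
$$\Big|\mathbb E\Phi-\sum_{|w|=s}\tilde Q(w)\Phi(w)\Big|\lesssim\eta.\tag{7}$$

**Lemma 8.** *For every $s\le t$, $\ \sum_{w\in\mathcal W_s}|\tilde Q(w)-Q(w)|\le3L^{-2}$.*

*Proof.* For good $w$, both $\tilde Q(w)$ and $\sum_x\tilde Q(wx)$ differ from $Q(w)\langle f_w,1\rangle$ by $\lesssim\eta Q(w)$. The first assertion uses the constant entry of $\rho(w)$. By (1), up to an error $\lesssim\eta Q(w)$,
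$$\sum_x|\tilde Q(wx)-\tilde Q(w)Q(x|w)|\le2\sum_x\tilde Q(wx)_-+2M\zeta\sum_x\tilde Q(wx)_+ .$$
Sum over $w\in\mathcal W_s$. By (7) for the two sign indicators, the negative parts total $\lesssim\eta$, and the positive parts exceed $1$ by at most $\lesssim\eta$. The sum in the lemma therefore grows by at most $3L^{-3}$ per step. ∎

### A.4. Approximate reflection positivity

Fix a cut $s\le t$. Let $\bar P(u)=P(\bar u)$ and $\nu=P+\bar P$. Define $J,\bar J:L^2(\nu)\to L^2(\pi)$ by
$$Jf(h)=\mathbb E[f\mid Z_s=h],\qquad\bar Jf(h)=\mathbb E[f^*\mid Z_s=h].$$
Conditional independence gives $\langle f,g^*\rangle=\langle Jf,\bar Jg\rangle_\pi$. Put $\kappa=\sqrt{2tD}$.

**Lemma 9.** *We have $\|J\|_{HS}^2\le N$, $\ \|J-\bar J\|_{HS}\le\kappa$, and $\mathrm{TV}(P,\bar P)\le\kappa$.*

*Proof.* Let $P_h$ and $\bar P_h$ be the laws on words that define $Jf(h)$ and $\bar Jf(h)$. They arise, in the same way, from $s$ reversed steps and from $s$ forward steps starting at $h$. By the chain rule and data processing,
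$$\mathrm{KL}(\bar P_h\|P_h)\le\sum_{k<s}\mathbb E[\sigma(Z_k)\mid Z_0=h].$$
The sum over $h$ is at most $sN\sigma_{\max}$. By stationarity, it is also at most $s\bar\sigma/\pi_{\min}$.

Since $\nu\ge\pi(h)(P_h+\bar P_h)$,
$$\|J-\bar J\|_{HS}^2=\sum_{h,u}\pi(h)\frac{(P_h(u)-\bar P_h(u))^2}{\nu(u)}\le\sum_{h,u}\frac{(P_h(u)-\bar P_h(u))^2}{P_h(u)+\bar P_h(u)}\le2\sum_h\mathrm{KL}(\bar P_h\|P_h)\le\kappa^2.$$
The same lower bound on $\nu$ gives $\|J\|^2_{HS}\le N$. Pinsker's inequality for each $h$ gives the last claim. ∎

The next lemma turns small mirror pairings into small errors on the hidden states. Its weights may depend on the hidden state, which is what avoids a loss in the alphabet size.

**Lemma 10.** *Let $y_w\in L^2(\nu)$ be indexed by words of one fixed length, and suppose*
$$\sum_{w,w'}Q(w)Q(w')\langle y_w,y_{w'}^*\rangle^2\lesssim1/B.\tag{8}$$
*For each $h$, let $0\le\omega_h(w)\le Q(w)/\zeta$ satisfy $\sum_w\omega_h(w)\le1$ and*
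$$\sum_w\omega_h(w)\langle y_w,\psi\rangle_\nu^2\le K\|\psi\|_\nu^2\quad\text{for all }\psi,\tag{9}$$
*where $K\le18$. Then*
$$\sum_h\pi(h)\sum_w\omega_h(w)\,|Jy_w(h)|\le\sqrt K\,\kappa+L^{-2}.$$

*Proof.* Let $Y$ be the operator with columns $\sqrt{Q(w)}\,y_w$. Let $\Pi$ be the spectral projection of $YY^\top$ onto eigenvalues at least $B^{-1/4}$. Then $\Pi=YU$ for an operator $U$ with $\|U\|\le B^{1/8}$.

Condition (8) says $\|Y^\top J^\top\bar JY\|_{HS}\lesssim B^{-1/2}$. Hence $\|\Pi J^\top\bar J\Pi\|_{HS}\lesssim B^{-1/4}$. This operator has rank at most $N$, so its trace is also $\lesssim B^{-1/4}$ in absolute value. Therefore
$$\|J\Pi\|_{HS}^2\le\|(J-\bar J)\Pi\|_{HS}^2+2\operatorname{tr}(\Pi J^\top\bar J\Pi)\le\kappa^2+L^{-10}.$$

Write $Jf(h)=\langle j_h,f\rangle_\nu$. Applying (9) with $\psi=\Pi j_h$ gives
$$\sum_{h,w}\pi(h)\omega_h(w)\,(J\Pi y_w)(h)^2\le K\|J\Pi\|_{HS}^2 .$$
The same sum with $I-\Pi$ in place of $\Pi$ is at most
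$$\zeta^{-1}\|J(I-\Pi)Y\|_{HS}^2\le NB^{-1/4}/\zeta.$$
Cauchy–Schwarz and the triangle inequality finish the proof. ∎

### A.5. Lifting the filter to the hidden states

*Step 1: the set $\mathcal S_t$ is large.* By (7) and Lemma 8, $P$ and $Q$ agree to within $O(L^{-2})$ on $\mathcal W_s$, $E_s$ and $E_s'$. Lemmas 7 and 9 then give $Q(E_s)\ge1-\kappa-O(L^{-2})$. Also,
$$3Q(E_s')\le P(E_s')+P(\overline{E_s'})+O(L^{-2})\le2Q(E_s')+\kappa+O(L^{-2}).$$
A union bound over prefixes yields
$$1-Q(\mathcal S_t)\le2t\kappa+O(tL^{-2}).\tag{10}$$

*Step 2: regularized reproducing kernels.* Let $S$ be $\mathcal S_s$ or a cell at cut $s$. For $u\in S$, define
$$\Sigma_S=\sum_{v\in S}Q(v)c(v)c(v)^\top,\qquad a_u=(\Sigma_S+I/B)^{-1}c(u),\qquad k_u^S(v)=1_S(v)\,c(v)^\top a_u .$$
These objects appear only in the analysis. They satisfy
$$\|a_u\|\le B^2,\qquad\sum_{u\in S}Q(u)\|a_u/B\|^2\le L/B.\tag{11}$$

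Apply (7) to the products of basic tests and to their reversals. By the definition of $\mathcal S_s$,
$$\sum_{v\in S}\nu(v)c(v)c(v)^\top\preceq3(\Sigma_S+I/B),$$
because the error is $\lesssim B^2\eta$. For a cell $S=S(s,x,\theta)$, the same argument gives
$$\sum_{v\in S}\nu(vx)c(v)c(v)^\top\preceq3\theta(\Sigma_S+I/B).$$

Let $z=\sum_{v\in S}\nu(v)\psi(v)c(v)$. The first matrix inequality and Cauchy–Schwarz imply
$$\sum_{u\in S}Q(u)\langle k_u^S,\psi\rangle_\nu^2\le z^\top(\Sigma_S+I/B)^{-1}z\le3\|\psi1_S\|_\nu^2.\tag{12}$$
Since $Q(x|u)>\theta/2$ on the cell, the second implies
$$\sum_{u\in S}Q(ux)\Big\langle\frac{k_u^S\otimes x}{Q(x|u)},\psi\Big\rangle_\nu^2\le6\|\psi1_{Sx}\|_\nu^2.\tag{13}$$

Write $k_u$ for the kernel with $S=\mathcal S_s$. For $ux\in\mathcal S_{s+1}$, write $k_u^x$ for the kernel of the cell $S(s,x,\theta)$ that contains $u$. Define two families, at cuts $s$ and $s+1$ respectively:
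$$y'_{ux}=k_u-k_u^x,\qquad y''_{ux}=\frac{k_u^x\otimes x}{Q(x|u)}-k_{ux}.$$
Let $p(x|h)=\sum_{h'}A_x(h,h')$. The cells belonging to a fixed $x$ are disjoint. So (12) and (13) show that (9) holds:

- for $y'$, with $\omega_h(ux)=Q(u)p(x|h)$ and $K=12$;
- for $y''$, with $\omega_h(ux)=Q(ux)$ and $K=18$.

Each family spans a space of dimension $\lesssim1$. Taking traces in (12) and (13) thus also gives, for either family,
$$\sum_wQ(w)\|y_w\|_\nu^2\lesssim1.\tag{14}$$

*Step 3: both families satisfy (8).* Let $g$ be $1$, or $\phi^*$ with $\phi\in\mathcal B_s$. If $S$ is a cell for the symbol $x$, also allow $g=x\otimes\phi^*$ with $\phi\in\mathcal B_{s+1}$. In each case the coordinates of $(c1_S/B)\,g$ were audited. By (6),
$$\|\langle c1_S,g\rangle-\Sigma_S\langle F_s,g\rangle\|\lesssim B\eta .$$
Since $\Sigma_Sa_u=c(u)-a_u/B$, it follows that
$$\big|\langle k_u^S-f_u+(a_u/B)\cdot F_s,\ g\rangle\big|\lesssim B^3\eta.\tag{15}$$

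For either family, write $y_w=y_w^0+y_w^1$ as follows. Replace each kernel in $y_w$ by $-(a_u/B)\cdot F$, with that kernel's own vector $a_u$ and list $F$, and call the result $y_w^1$. By (11),
$$\sum_wQ(w)\|y^1_w\|_\infty^2\lesssim1/B.\tag{16}$$
The remainder $y_w^0$ consists of two terms of the form (15), with factors at most $1/\zeta$. For $y''$ it also contains $-r_w$. Use (15), (5) and $|\langle r_w,\phi^*\rangle|\lesssim B$. For each basic test $\phi$ at the relevant cut, these give
$$\sum_wQ(w)\langle y_w^0,\phi^*\rangle^2\lesssim B^6\eta^2+B\eta\lesssim B^{-7}.$$

Every $y_{w'}$ is a combination of basic tests with coefficients $\lesssim B^3$. The contribution of $y^0$ to (8) is therefore $\lesssim1/B$. The contribution of $y^1$ is also $\lesssim1/B$, by (14), (16) and
$$|\langle y_w^1,y_{w'}^*\rangle|\le\|y_w^1\|_\infty\|y_{w'}\|_\nu.$$

*Step 4: the errors add.* Define
$$\mathrm{err}_s=\sum_{u\in\mathcal S_s}\big\|J\big(1_{\{u\}}-Q(u)k_u\big)\big\|_{L^1(\pi)},$$
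so that $\mathrm{err}_0\le1/B$. For every past function $f$, the Markov property gives
$$\|J(f\otimes x)\|_{L^1(\pi)}\le\sum_h\pi(h)p(x|h)|Jf(h)|.$$
For $ux\in\mathcal S_{s+1}$ we have the identity
$$1_{\{ux\}}-Q(ux)k_{ux}=\big(1_{\{u\}}-Q(u)k_u\big)\otimes x+Q(u)\,y'_{ux}\otimes x+Q(ux)\,y''_{ux}.$$
Apply $J$, take norms and sum over $ux$. The first terms total at most $\mathrm{err}_s$, and Lemma 10 bounds the other two. Thus
$$\mathrm{err}_{s+1}\le\mathrm{err}_s+(\sqrt{12}+\sqrt{18})\kappa+2L^{-2}.$$

Integrating over the hidden state gives
$$\sum_{u\in\mathcal S_t}|P(u)-Q(u)\langle k_u,1\rangle|\le\mathrm{err}_t\le8t\kappa+O(tL^{-2}).$$
By (15) with $g=1$, (11), and Lemma 8 with the first line of its proof, replacing $\langle k_u,1\rangle$ by $1$ costs $O(L^{-2})$. Together with (10),
$$\mathrm{TV}(P,Q)=\sum_u(Q(u)-P(u))_+\le10t\kappa+O(tL^{-2})\le15\,t^{3/2}\sqrt D+\epsilon .\qquad∎$$

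## Appendix B. Proof of Theorem 3

Notation in this appendix is independent of Appendix A.

### B.1. The model

Let $r$ be a large integer, and set
$$R=2^r,\quad N_0=r^2R,\quad p=r^{-2},\quad\rho=1-p,\quad w=\frac{1}{8r^4},\quad\ell=\Big\lfloor\frac{\gamma r}{10\log_2r}\Big\rfloor .$$
For $1\le j\le\ell$, put
$$\theta_j=\frac{jp}{2\ell},\qquad\Lambda_j=\prod_{i\ne j}\frac{1-\theta_i}{\theta_j-\theta_i}.$$
Lagrange interpolation gives
$$\sum_j\Lambda_j\theta_j^d=1\quad(0\le d<\ell),\qquad\text{and}\qquad|\Lambda_j|\le(2r^3)^\ell\le R^{0.4\gamma}.\tag{17}$$

There are $N_0$ *main* states. Each has a label in $\mathbb F_2^r$, and every label is used $r^2$ times. For a main state $h$ with label $b$, let $\chi_a(h)=(-1)^{a\cdot b}$. The *side* states are the triples $(j,c,\varepsilon)$ with $1\le j\le\ell$, $c\in\mathbb F_2^r\setminus\{0\}$ and $\varepsilon=\pm1$. So $N=N_0+2\ell(R-1)$.

Before masking, a symbol is a pair $(a,y)$ with $a\in\mathbb F_2^r\setminus\{0\}$ and $y=\pm1$. Let $A_{a,y}=k_{a,y}/(2(R-1))$, where the nonzero entries of $k=k_{a,y}$ are
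$$
\begin{aligned}
k(h,h')&=\rho\,(1+y\chi_a(h))\,\mathbb I[h=h']+(p-2\ell w)/N_0,\\
k(h,(j,a,\varepsilon))&=w+y\varepsilon/\sqrt{2N_0},\\
k((j,a,\varepsilon),h)&=w-\rho^2\Lambda_j\,y\varepsilon/\sqrt{2N_0},\\
k((j,c,\varepsilon),(j,c,\varepsilon'))&=\rho\,\mathbb I[\varepsilon=\varepsilon']+z_j/2,\\
k((j,c,\varepsilon),(j,c+a,\varepsilon y))&=\rho\theta_j\qquad(c\ne a).
\end{aligned}
$$
Here $h,h'$ are main states, and
$$z_j=p-\frac{N_0w}{R-1}-\rho\theta_j\frac{R-2}{R-1}\ge0 .$$

By (17), all entries are nonnegative for large $r$. The matrix $\sum_{a,y}A_{a,y}$ is stochastic and symmetric, so the uniform law is stationary.

Each $k_{a,y}$ is symmetric except between main and side states. There, the ratio of opposite entries is $1+O(r^4R^{0.4\gamma}N_0^{-1/2})$. Bounding KL divergence by $\chi^2$ divergence gives
$$\sigma_{\max}=O(r^8R^{0.8\gamma}/N_0)\le N^{-1+\gamma}.$$

### B.2. Short dependences cancel

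**Lemma 11.** *Given $a_{1:n}$, any $\ell$ of the bits $y_1,\dots,y_n$ are independent and uniform.*

*Proof.* The probability of a word is proportional to $\mathbf 1^\top k_{a_1,y_1}\cdots k_{a_n,y_n}\mathbf 1$. Consider the following orthonormal vectors:

- $e$, the normalized indicator of the main states;
- the even vectors $(1_{(j,c,+)}+1_{(j,c,-)})/\sqrt2$;
- $o_{0,c}=\chi_c/\sqrt{N_0}$ on the main states, for $c\neq0$;
- $o_{j,c}=(1_{(j,c,+)}-1_{(j,c,-)})/\sqrt2$, for $j\ge1$.

Their span is invariant under every $k_{a,y}$. The span of $e$ and the even vectors contains $\mathbf 1$, and the matrix entries within it do not depend on $y$. With $\theta_0=1$, the only other nonzero entries are
$$
\begin{gathered}
e^\top k\,o_{0,a}=o_{0,a}^\top k\,e=\rho y,\qquad e^\top k\,o_{j,a}=y,\quad o_{j,a}^\top k\,e=-\rho^2\Lambda_jy\quad(j\ge1),\\
o_{j,c}^\top k\,o_{j,c}=\rho,\qquad o_{j,c}^\top k\,o_{j,c+a}=\rho\theta_jy\quad(j\ge0,\ c\ne a\text{ in the last entry}).
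\end{gathered}
$$

Expand the matrix product as a sum over paths in this basis. A path depends on the $y_i$ only through its excursions from $e$ into the vectors $o_{j,c}$, and each excursion stays in one layer $j$.

Group together the paths that differ only in the layers of their excursions. Consider an excursion with $m$ interior steps, of which $d$ change $c$. Summed over layers, it contributes a product of $d+2$ distinct bits $y_i$, multiplied by
$$\rho^{m+2}\Big(1-\sum_{j\ge1}\Lambda_j\theta_j^d\Big).$$
By (17) this vanishes for $d<\ell$. Different excursions use different time steps. So every nonconstant monomial in the probability has degree greater than $\ell$. ∎

### B.3. Masking hides the model

Let $K=N^5$, and choose a key $s\in\{\pm1\}^K$ uniformly. At each step, draw an independent uniform index $i\le K$ and emit $(a,i,ys_i)$. This leaves $\pi$ and every $\sigma(h)$ unchanged, and uses at most $2N^6$ symbols.

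Let $P_s$ be the law of $N$ consecutive symbols. Let $P_0$ have the same $a$ and $i$ coordinates, and independent uniform bits. By Lemma 11,
$$g_s:=\frac{dP_s}{dP_0}-1=\sum_{|I|>\ell}\mu_I(a_{1:N})\prod_{k\in I}y_ks_{i_k},\qquad|\mu_I|\le1,$$
where $y_k$ now denotes the observed bit.

For an independent key $s'$, put $\omega=s\cdot s'/K$. Then
$$\langle g_s,g_{s'}\rangle_{P_0}=\sum_{|I|>\ell}\mathbb E[\mu_I^2]\,\omega^{|I|}.$$
Since $\mathbb E\,\omega^{2d}\le(d/K)^d$, Minkowski's inequality gives
$$\big(\mathbb E\langle g_s,g_{s'}\rangle_{P_0}^2\big)^{1/2}\le\sum_{d=\ell+1}^NN^d(N/K)^{d/2}\le N^{-\ell}.$$
For any query $|\Phi|\le1$, Cauchy–Schwarz in $L^2(P_0\times P_0)$ now yields
$$\mathbb E_s\big(\mathbb E_{P_s}\Phi-\mathbb E_{P_0}\Phi\big)^2=\big\langle\Phi\otimes\Phi,\ \mathbb E_s\,g_s\otimes g_s\big\rangle\le N^{-\ell}.$$

Let $q=N^{\ell/4}$, and note that $\ell=\Omega_\gamma(\log N/\log\log N)$. Fix the algorithm's random bits, and answer its queries with expectations under $P_0$. By Markov's inequality and a union bound, all $q$ answers are valid for all but a fraction $q^3N^{-\ell}=o(1)$ of the keys. It therefore suffices to bound the error of an output that is independent of the key.

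### B.4. A key-independent output fails

Let $t=2r$. With probability $1-O(1/r)$, the following all hold:

- The chain starts at a main state $h$.
- Its first $t+1$ steps use the term $\rho(1+y\chi_a(h))$, so every unmasked bit equals $\chi_a(h)$.
- The indices $i_1,\dots,i_{t+1}$ are distinct.
- The vectors $a_1,\dots,a_t$ span $\mathbb F_2^r$.

Let $\mathcal E_s$ be the set of words of length $t$ that have distinct indices and whose unmasked bits agree with some label. Then $P_s(\mathcal E_s)=1-o(1)$. Any fixed word belongs to $\mathcal E_s$ for at most a fraction $2^{r-t}$ of the keys. So a key-independent law gives $\mathcal E_s$ expected mass $o(1)$. This proves the first claim.

For the second claim, suppose the unmasked history determines a unique label. Consider the next symbols that have a fresh index and whose unmasked bit agrees with that label. If there is no unique label, take the empty set. The true predictive distribution gives this set expected mass $1-o(1)$. The unused key bits are independent of the history and of the used key bits, so a key-independent predictor gives it expected mass at most $\frac12$. ∎
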